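# THE HILBERT KERNEL TEST: OPTIMAL DETECTION WITHOUT A SMOOTHING PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ i.i.d. copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, we test whether $\mathbf E(Y|X)$ vanishes by using the square root of the Hilbert kernel, $1/\|x\|^{d/2}$, in the usual kernel statistic. The bandwidth cancels. For every square integrable density of $X$, the null limit is standard normal, and we find the limiting power with no smoothness condition on the alternatives. The test attains the minimax rate up to a logarithmic factor on all Sobolev balls at once. It is optimal in two senses, both with exact constants. Among all tests, it is the asymptotically unique maximin test against alternatives of given Riesz energy. Among quadratic tests, it attains equality in a conservation law: what a kernel or bandwidth gains on one range of smoothness, it must lose on another. A variant needs neither a density nor a known dimension.

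**Keywords and phrases.** Hilbert kernel, lack-of-fit test, two-sample problem, bandwidth selection, adaptation, minimax testing, universal consistency.

**2020 Mathematics Subject Classifications:** Primary 62G10; secondary 62G08, 62G20.

## 1. Introduction.

Consider i.i.d. copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$. Write $\mu$ for the law of $X$, and $m(x)=\mathbf E(Y|X=x)$. We want to decide whether $m\equiv0$. When the $Y_i$ are residuals, this asks whether a regression model fits. When $Y=\pm1$, it is the two-sample problem. The *kernel test* (Zheng, 1996; see also Härdle and Mammen, 1993) rejects for large values of

$$\frac{\sum_{i<j}Y_iY_jK((X_i-X_j)/h)}{\sqrt{\sum_{i<j}Y_i^2Y_j^2K^2((X_i-X_j)/h)}}\ .$$

For alternatives of known smoothness $s$, the benchmark is detection at $L_2$ distance $n^{-2s/(4s+d)}$. This is the minimax rate in the white noise and two-sample models (Ermakov, 1990; Ingster and Suslina, 2003; Li and Yuan, 2019), and a kernel test reaches it when $h$ is matched to $s$.

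Tests without a bandwidth have long been available (Bierens, 1982; Stute, 1997; Székely and Rizzo, 2013), but they behave like kernel tests with fixed $h$ (Fan and Li, 2000). Their null limits depend on the unknown distribution, and a fixed bounded kernel misses the minimax rate (Balasubramanian, Li and Yuan, 2021). The standard remedy for unknown $s$ is to combine many tests over a grid of smoothing parameters (Spokoiny, 1996; Horowitz and Spokoiny, 2001; Schrab et al., 2023; Hagrass and Sriperumbudur, 2026). At best, this replaces $1/n$ in the rate by $\sqrt{\log\log n}/n$.

Devroye, Györfi and Krzyżak (1998) eliminated the bandwidth from regression estimation by using the Hilbert kernel $1/\|x\|^d$. Their estimate is consistent, but its squared error decreases only like $1/\log n$ (Mitra and Sire, 2021). We show that in testing, their idea costs only a logarithmic *factor* and is exactly optimal in two senses. Take $K(x)=\|x\|^{-d/2}$. Then $h$ disappears, the Hilbert kernel appears in the denominator, and the statistic is

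$$T_n=\frac{S_n}{\sqrt{D_n}},\qquad S_n=\sum_{i<j}\frac{Y_iY_j}{\|X_i-X_j\|^{d/2}},\qquad D_n=\sum_{i<j}\frac{Y_i^2Y_j^2}{\|X_i-X_j\|^{d}},$$

with $0/0=0$. The *Hilbert test* rejects when $T_n>z$.

Let $X$ have density $f$, and set $v(x)=\mathbf E(Y^2|X=x)$, $g=mf$ and $w=vf$. The distribution may change with $n$, subject to the following condition.

**(A)** *$\|f\|_2$ and $\mathbf E(Y^4|X)$ are bounded uniformly in $n$, and $w$ converges in $L_2$ to a nonzero limit, whose squared norm is denoted by $J$.*

Let $V_d$ be the volume of the unit ball and $\Phi$ the standard normal distribution function. The Riesz energy of $g$ and its normalized version are

$$\mathcal E(g)=\iint\frac{g(x)g(y)}{\|x-y\|^{d/2}}\,dx\,dy,\qquad \theta_n=\frac{n\,\mathcal E(g)}{2\sqrt{V_dJ\log n}}\ .$$

With $\hat g(\xi)=\int g(x)e^{-2\pi i\xi\cdot x}dx$, put

$$|g|_s^2=\int|\hat g(\xi)|^2\|\xi\|^{2s}d\xi,\qquad \rho_n(s,u)=\left(\frac{2u\sqrt{V_dJ\log n}}{n}\right)^{2s/(4s+d)}.$$

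A *quadratic test* rejects when $\sum_{i\ne j}a_{ij}Y_iY_j>t$, where the $a_{ij}$ and $t$ are arbitrary measurable functions of $n$ and $X_1,\ldots,X_n$. This allows every kernel, every bandwidth chosen from the $X_i$, and all nearest neighbor and series weights.

We compare such tests in the model where $X$ is uniform on $[0,1]^d$ and $Y=m(X)+\epsilon$, with independent standard normal noise. Here we take $J=1$. Given $u>0$, a sequence of tests has *efficiency at least $e>0$ at $s$* if

$$\limsup_{n\to\infty}\Big(\mathbf P_{m\equiv0}\{\text{reject}\}+\sup_m\mathbf P_m\{\text{accept}\}\Big)\le2\Phi(-u/2),$$

where the supremum is over $|m|\le1$, $|g|_s\le1$, $\|g\|_2\ge\rho_n(s,u/e)$. Every test has efficiency at least $0$. Since $\rho_n(s,u/e)\sim\rho_{en}(s,u)$, efficiency is a ratio of sample sizes.

**THEOREM 1.** *Let $z\in\mathbb R$ and $u>0$.*

*(i) Under (A), $\mathbf P\{T_n>z\}-\Phi(\theta_n-z)\to0$.*

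*(ii) Under (A), for any $s,R>0$, if $|g|_s\le R$ and $\|g\|_2\ge R^{d/(4s+d)}\rho_n(s,u)$, then*
$$\liminf_{n\to\infty}\mathbf P\{T_n>z\}\ge\Phi(u-z).$$

*(iii) Fix a density $f\in L_2$ and a bounded $v\ge0$ with $vf\ne0$. Under $\mathbf P_0$, let $Y=\pm\sqrt{v(X)}$ with an independent fair sign. Take any sequence of tests with $\limsup\mathbf P_0\{\text{reject}\}\le\Phi(-z)$. There are distributions with the same $f$ and $v$, satisfying (A) and $\theta_n\to u$, for which*
$$\limsup_{n\to\infty}\mathbf P\{\text{reject}\}\le\Phi(u-z).$$
*The lower limit is strictly less than $\Phi(u-z)$ unless the tests agree with the Hilbert test with $\mathbf P_0$-probability tending to one.*

*(iv) Let $e(\cdot)$ be measurable. If a sequence of quadratic tests has efficiency at least $e(s)$ at every $s>0$, then*
$$\int_0^\infty e(s)^2\,\frac{4d}{(4s+d)^2}\,ds\le1 .$$
*The weight integrates to one, and the Hilbert test with $z=u/2$ attains $e\equiv1$.*

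By (i), the null limit is standard normal for every design and variance function allowed by (A). An alternative in a fixed direction is detected at amplitude of order $(\log n)^{1/4}/\sqrt n$. By (iv), a quadratic test that matches the Hilbert test at every $s$ cannot beat it, even by a constant, on a set of $s$ of positive measure.

The reason for (iv) can be seen informally. The statistic gives equal variance to each octave of distances between $1$ and the smallest interpoint distance, which is of order $n^{-2/d}$. The optimal bandwidths $n^{-2/(4s+d)}$, $0<s<\infty$, cover exactly the same range, so no variance is wasted.

On Sobolev balls, tests combined over a grid still have the better logarithmic factor. Part (iv) identifies $\sqrt{\log n}$ as the price of using one quadratic form. Part (iii) applies to combined tests as well.

Singular potentials were proposed for testing by Aslan and Zech (2005), and Stankewitz (2020) used power-weighted sums of squares as stopping criteria in a sequence model. That a test has a limited amount of power to distribute among directions is a principle due to Janssen (2000). We know of no earlier version of Theorem 1.

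## 2. Proof of parts (i) and (ii) of Theorem 1.

The letters $c,C$ denote positive constants that do not depend on $n$. We use two published results.

**LEMMA 1** (Hardy–Littlewood–Sobolev; see Lieb and Loss, 2001, Theorem 4.3). *For $\varphi\in L_{4/3}$,*
$$\iint|\varphi(x)\varphi(y)|K(x-y)\,dx\,dy\le C\|\varphi\|_{4/3}^2 .$$

Hölder's inequality gives $\|qf\|_{4/3}^2\le\|f\|_2\int q^2d\mu$. Hence every symmetric kernel between $0$ and $K(x-y)$ defines an operator on $L_2(\mu)$ of norm at most $C\|f\|_2$. In particular, $\mathcal E(g)=O(1)$.

**LEMMA 2** (de Jong, 1987, Proposition 3.2). *For each $n$, let $Z_1,\ldots,Z_n$ be i.i.d., and let $H_{ij}=H(Z_i,Z_j)$, where $H$ is symmetric, may depend on $n$, and satisfies $\mathbf E(H_{12}|Z_1)=0$. If*
$$n^{-2}\mathbf EH_{12}^4+n^{-1}\mathbf EH_{12}^2H_{13}^2+\mathbf EH_{12}H_{23}H_{34}H_{41}=o\big((\mathbf EH_{12}^2)^2\big),$$
*then $\sum_{i<j}H_{ij}$, divided by its standard deviation, is asymptotically standard normal.*

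The terms of $S_n$ have infinite variance, so we truncate $K$ in a way that preserves positive definiteness. For a suitable $c_d$,

$$K(x)=c_d\int_0^\infty e^{-\pi t^2\|x\|^2}t^{d/2-1}dt .$$

Taking Fourier transforms of the Gaussians and substituting $1/t$ for $t$, we get

$$\mathcal E(g)=\int|\hat g(\xi)|^2\|\xi\|^{-d/2}d\xi .\tag{1}$$

For real $n\ge1$, let $K_n$ be the part of the $t$-integral over $[0,n^{2/d}]$. Both $K_n$ and $K-K_n$ are nonnegative and positive definite. Moreover,

$$K_n(x)=nK_1(n^{2/d}x),\qquad K_1\le\min(K,C),\qquad K(x)-K_1(x)\le Ce^{-\pi\|x\|^2/2}K(x).$$

A change of variables now yields

$$\|K-K_n\|_1=C/n,\qquad\int K_n^4=Cn^2,\qquad\|K_n^2\|_{4/3}^2=Cn .\tag{2}$$

It also shows that the integrals of $K_n^2$ and of $KK_n$ over any fixed ball centered at the origin are $2V_d\log n+O(1)$. By (A), the functions $x\mapsto\int w(y)w(x+y)dy$ have bounded integrals and converge uniformly to a continuous function with value $J$ at the origin. Since $K$ is bounded outside the ball,

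$$\iint w(x)w(y)K_n^2(x-y)\,dx\,dy\sim\iint w(x)w(y)(KK_n)(x-y)\,dx\,dy\sim2V_dJ\log n .\tag{3}$$

Set $\sigma_n^2=V_dJn^2\log n$, so that $n^2\mathcal E(g)/2=\sigma_n\theta_n$. Put $Z_i=(X_i,Y_i)$ and $h_{ij}=h(Z_i,Z_j)=Y_iY_jK_n(X_i-X_j)$. From (2), (3) and the inequalities of Hölder and Young,

$$\begin{gathered}
\mathbf Eh_{12}^2\sim2V_dJ\log n,\qquad\mathbf Eh_{12}^4\le C\|f\|_2^2\int K_n^4=O(n^2),\\
\mathbf Eh_{12}^2h_{13}^2\le C\int f\,(K_n^2*f)^2\le C\|f\|_2^3\,\|K_n^2\|_{4/3}^2=O(n).
\end{gathered}\tag{4}$$

**Part I: the numerator.** Let $S_n'=\sum_{i<j}h_{ij}$. By (2),

$$\mathbf E|S_n-S_n'|\le Cn^2\|f\|_2^2\|K-K_n\|_1=O(n).$$

Thus $\mathbf ES_n'=\sigma_n\theta_n+O(n)$.

Regard $h$ as an operator on square integrable functions $\psi(Z)$. Its quadratic form at $\psi$ is that of $K_n$ on $L_2(\mu)$ at $q(x)=\mathbf E(Y\psi(Z)|X=x)$, and $\int q^2d\mu\le C\,\mathbf E\psi^2$. So $h$ is positive semidefinite with bounded norm. Applying it to the constant function, we find that $\bar h(Z_1)=\mathbf E(h_{12}|Z_1)$ satisfies

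$$\mathbf E\bar h^2\le C\,\mathbf Eh_{12}\le C\mathcal E(g).$$

With $H_{ij}=h_{ij}-\bar h(Z_i)-\bar h(Z_j)+\mathbf Eh_{12}$, we have

$$S_n'-\mathbf ES_n'=(n-1)\sum_i\big(\bar h(Z_i)-\mathbf E\bar h\big)+\sum_{i<j}H_{ij}.$$

The first term has variance $O(n^3\mathcal E(g))=O(n\sigma_n\theta_n)$. As $n=o(\sigma_n)$, this term is $o_P(\sigma_n(1+\theta_n))$.

For the second term, $\mathbf EH_{12}^2=\mathbf Eh_{12}^2+O(1)$. The last two bounds in (4) pass from $h$ to $H$ by Jensen's inequality. The operator $H$ is the compression of $h$ to functions of mean zero, so

$$\mathbf EH_{12}H_{23}H_{34}H_{41}=\operatorname{tr}H^4\le\|H\|_{op}^2\,\mathbf EH_{12}^2=O(\log n).$$

The left side of the condition in Lemma 2 is therefore $O(\log n)$, while $(\mathbf EH_{12}^2)^2$ is of order $\log^2n$. We conclude that

$$S_n/\sigma_n=\theta_n+W_n+o_P(1+\theta_n),\tag{5}$$

where $W_n$ is asymptotically standard normal.

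**Part II: the denominator.** By (4), $D_n'=\sum_{i<j}h_{ij}^2$ has mean asymptotic to $\sigma_n^2$ and variance $O(n^4)=o(\sigma_n^4)$.

Fix $\delta>0$. The probability that two of the $X_i$ are within distance $\delta n^{-2/d}$ is at most $V_d\|f\|_2^2\delta^d$. The expected contribution of the more distant pairs to $D_n-D_n'\ge0$ is at most

$$Cn^2\int_{\|x\|>\delta}(K^2-K_1^2),$$

and this integral is finite. Hence $D_n-D_n'=O_P(n^2)$, and $D_n/\sigma_n^2\to1$ in probability. Together with (5), this proves (i) along any subsequence on which $\theta_n$ converges in $[0,\infty]$, and therefore in general.

For (ii), apply Jensen's inequality in (1) to the probability density $|\hat g|^2/\|g\|_2^2$ and the convex function $t\mapsto t^{-d/(4s)}$. This gives

$$\mathcal E(g)\ge\|g\|_2^{2+d/(2s)}R^{-d/(2s)},\tag{6}$$

so $\theta_n\ge u$. $\square$

Without the convergence of $w$, the same calculations still give

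$$S_n=\tfrac12n^2\mathcal E(g)+O_P\Big(n\sqrt{\log n}+\sqrt{n^3\mathcal E(g)}\Big),\qquad D_n=O_P(n^2\log n).\tag{7}$$

The rate in (ii) does not require a smooth design. Suppose that $f$ is supported on a cube, on which it is bounded above and away from zero, and that $m$ has Sobolev norm of order $s$ at most $R$ there. Extend $m$ by an operator that is bounded in both the $L_2$ and Sobolev norms (Stein, 1970, Chapter VI, and interpolation). Splitting $\int mg$ at frequency $\nu$ gives

$$\rho^2\stackrel{\text{def}}{=}\int m^2f\le C\nu^{d/4}\rho\sqrt{\mathcal E(g)}+C\nu^{-s}R\rho .$$

Choosing $C\nu^{-s}R=\rho/2$ recovers (6) up to a constant, with $\rho$ in place of $\|g\|_2$.

## 3. Proof of part (iii) of Theorem 1.

We construct a random alternative whose likelihood ratio is asymptotically a function of $T_n$. The ratio is identified by matching second moments, a device used for random graphs by Janson (1995).

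Let $n'=n/\log^2n$ and $a_n=u/(n\sqrt{V_dJ\log n})$. Let $\zeta$ be a continuous centered Gaussian field with covariance $a_nK_{n'}(x-y)$. Put $q^\circ=\sqrt v\,\zeta$, and let $q$ be $q^\circ$ clipped to $[-1,1]$. Given $q$, set $Y=\eta\sqrt{v(X)}$, where $\eta=\pm1$ and $\mathbf E(\eta|X)=q(X)$. These distributions satisfy (A) with the prescribed $f$ and $v$. We may allow the tests to see the $\eta_i$.

In this section, norms and inner products are those of $L_2(\mu)$. Let $\mathbf K$ be the operator with kernel $\sqrt{v(x)v(y)}K(x-y)$, and define $\mathbf K'$ likewise from $K_{n'}$. Both are positive semidefinite with bounded norm. The covariance operator of $q^\circ$ is $a_n\mathbf K'$, and $\mathcal E(g)=\langle q,\mathbf Kq\rangle$. By (3),

$$\mathbf E\langle q^\circ,\mathbf Kq^\circ\rangle\sim2a_nV_dJ\log n,\qquad\operatorname{Var}\langle q^\circ,\mathbf Kq^\circ\rangle\le2a_n^2\|\mathbf K\|_{op}^2\operatorname{tr}\mathbf K'^2=O(a_n^2\log n).$$

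Also $\operatorname{Var}\zeta(x)=O(\log^{-5/2}n)$, so $\mathbf E\|q-q^\circ\|^2$ decreases faster than any power of $n$. It follows that for some $\delta_n\to0$, the event

$$\Omega_n=\big[\,\|q-q^\circ\|\le n^{-2},\ |\theta_n-u|\le\delta_n\,\big]$$

has probability tending to one.

Let $\mathbf Q$ be the law of the data when $\zeta$ is drawn conditionally on $\Omega_n$, and let $L=d\mathbf Q/d\mathbf P_0$. Thus $L$ is the average of $\prod_i(1+\eta_iq(X_i))$. For two independent copies in $\Omega_n$, we have $|\langle q_1,q_2\rangle-\langle q_1^\circ,q_2^\circ\rangle|\le3n^{-2}$. If $\lambda_k$ are the eigenvalues of $a_n\mathbf K'$, then

$$\begin{aligned}
\mathbf E_0L^2&=\mathbf E\big\{(1+\langle q_1,q_2\rangle)^n\,\big|\,\text{both copies in }\Omega_n\big\}\\
&\le(1+o(1))\,\mathbf Ee^{n\langle q_1^\circ,q_2^\circ\rangle}=(1+o(1))\prod_k(1-n^2\lambda_k^2)^{-1/2}\to e^{u^2}.
\end{aligned}$$

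Here we used $n\max\lambda_k=O(na_n)\to0$ and $n^2\sum\lambda_k^2\to2u^2$, the latter by (3).

Let $\mathcal N$ be standard normal and $\ell(t)=e^{ut-u^2/2}$, so that $\mathbf E\ell^2(\mathcal N)=e^{u^2}$. Part (i) holds along every sequence chosen from the $\Omega_n$, hence uniformly over them. So $T_n$ converges in law to $\mathcal N$ under $\mathbf P_0$, and to $\mathcal N+u$ under $\mathbf Q$. For bounded continuous $\psi$, expanding the square gives

$$\limsup_{n\to\infty}\mathbf E_0(L-\psi(T_n))^2\le\mathbf E(\ell(\mathcal N)-\psi(\mathcal N))^2 .$$

Taking $\psi=\min(\ell,a)$ and letting $a\to\infty$, we see that $L-\ell(T_n)\to0$ in $\mathbf P_0$-probability.

Let $I_n$ and $I_n'$ be the rejection indicators of the Hilbert test and of the given test. The variables $L$ are uniformly integrable, and $L-\ell(z)$ has the sign of $T_n-z$ with probability tending to one. Therefore

$$\mathbf E_0\{(L-\ell(z))(I_n-I_n')\}=\mathbf E_0\{|L-\ell(z)|\,|I_n-I_n'|\}+o(1).$$

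Since $\mathbf E_0I_n'\le\mathbf E_0I_n+o(1)$, we obtain

$$\mathbf E_{\mathbf Q}I_n'\le\Phi(u-z)-\mathbf E_0\{|L-\ell(z)|\,|I_n-I_n'|\}+o(1).$$

The limit law of $L$ is continuous, so the subtracted term tends to zero only if $\mathbf P_0\{I_n\ne I_n'\}\to0$. Finally, for each $n$, some element of $\Omega_n$ gives the test a power not exceeding the average $\mathbf E_{\mathbf Q}I_n'$. $\square$

## 4. Proof of part (iv) of Theorem 1.

Consider first the Hilbert test. Along alternatives with $\|g\|_2\to0$, condition (A) holds with $J=1$, and (i) and (ii) bound both errors by $\Phi(-u/2)+o(1)$. Along alternatives with $\|g\|_2$ bounded away from zero, $T_n\to\infty$ in probability by (6) and (7). So the efficiency is at least one at every $s$. The same holds for the quadratic test $S_n>u\sigma_n/2$.

For the inequality, we show that each $s$ requires the matrix $(a_{ij})$ to have a large component along the covariance matrix of a certain frequency band. These covariance matrices are nearly orthogonal.

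Put $\tau=d/(4s+d)$. The claim becomes $\int_0^1e^2d\tau\le1$. By approximation from below, we may assume that $e$ is a positive constant on each of finitely many disjoint compact subsets of $0<\tau<1$, and zero elsewhere. Choose $p$ with $(p-1)s>1$ on these sets. Fix $\kappa>1$, and a smooth function $\chi$, supported inside the cube, with $0\le\chi\le1$ and $\kappa^{-1}<\|\chi\|_2<1$.

For large integers $b$, define

$$\Lambda_b=\{k\in\mathbb Z^d:\kappa^{b-1}<\|k\|\le\kappa^b\},\qquad N_b=|\Lambda_b|\sim V_d\kappa^{bd}(1-\kappa^{-d}),$$

$$r_b(x)=\frac1{N_b}\sum_{k\in\Lambda_b}e^{2\pi ik\cdot x}.$$

Let $\Gamma_b$ be the matrix with entries $r_b(X_i-X_j)$ for $i\ne j$ and zero diagonal. We use only the $O(\log n)$ bands with $n^a\le N_b\le n^{2-a}$, where $a>0$ is fixed and small.

Let $A=(a_{ij})$ be symmetric with zero diagonal. On the event $A\ne0$, rescale $A$ and $t$ so that the Frobenius norm $\|A\|_F$ is one. Obtain $B$ by deleting from the spectral decomposition of $A$ all eigenvalues exceeding $1/\log n$ in absolute value. With $U=\operatorname{diag}(\chi(X_i))$, set

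$$\beta_b=\frac{|\operatorname{tr}(UBU\Gamma_b)|}{\|B\|_F},\qquad x_b=\frac{N_b\,\mathbf E\beta_b^2}{n^2}.$$

Since $\|UBU\|_F\le\|B\|_F$, Lemma 3 below gives

$$\sum_bx_b\le1+o(1).\tag{8}$$

**Part I: the alternatives.** Fix $s$ with $e=e(s)>0$. Let $\rho=\rho_n(s,u/e)$ and $\nu=\rho^{-1/s}$. Then

$$\nu^d=\left(\frac{n^2e^2}{4u^2V_d\log n}\right)^{\tau},\qquad\rho^4=\frac{4u^2V_d\,\nu^d\log n}{e^2n^2}.\tag{9}$$

Let $b=b_n(s)$ be the largest integer with $\kappa^b\le\kappa^{-p}\nu$. If $a$ is small enough, this is one of our bands for all large $n$, uniformly over the compact sets. Let $\zeta$ be the centered Gaussian trigonometric polynomial with covariance $r_b$, independent of the design and the noise, and put $m=\kappa\rho\chi\zeta$.

This $m$ is an admissible alternative with probability tending to one. First, $\|\chi\zeta\|_2^2$ has mean $\|\chi\|_2^2$ and variance at most $2/N_b$, so $\rho\le\|g\|_2\le\kappa\rho$ with probability tending to one. Second, $\hat\chi$ decreases faster than any power, so the frequencies $\|\xi\|>\kappa^{b+1}$ contribute $o_P(1)$ to $|g|_s$. Hence

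$$|g|_s\le\kappa^{(b+1)s}\kappa\rho+o_P(1)\le\kappa^{1-(p-1)s}+o_P(1),$$

and the constant on the right is less than one. Third, a union bound over a grid of polynomial size gives $\sup|\zeta|=O_P(\sqrt{\log n})$, while $\rho=O(n^{-c})$.

**Part II: the error of the test.** Given the $X_i$, the vector $\mathbf m=(m(X_i))$ is centered Gaussian with covariance $\Sigma=\kappa^2\rho^2U(I+\Gamma_b)U$. By (9) and Lemma 3,

$$\mathbf E(\rho^2\|\Gamma_b\|_{op})^4\le C\log^2n\left(\frac1{N_b}+\frac1n+\frac{N_b}{n^2}\right).$$

So both $\rho^2\|\Gamma_b\|_{op}$ and $\|\Sigma\|_{op}$ are $O_P(n^{-c})$. If $\epsilon$ now denotes the noise vector, the test statistic is

$$\epsilon^TA\epsilon+2\epsilon^TA\mathbf m+\mathbf m^TA\mathbf m .$$

The last two terms have conditional variances at most $4\|\Sigma\|_{op}$ and $2\|\Sigma\|_{op}^2$. As $A$ has zero diagonal, the conditional mean of their sum is $\kappa^2\rho^2\operatorname{tr}(UAU\Gamma_b)$. The trace norm of $A-B$ is at most $\log n$, so this mean differs by $o_P(1)$ from

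$$\Delta=\kappa^2\rho^2\operatorname{tr}(UBU\Gamma_b).$$

Apply Lemma 4 below conditionally on the $X_i$. (If $A=0$, the two conditional errors add up to one.) The sum of the two error probabilities is at least

$$2\,\mathbf E\,\Phi\big(-\kappa^2\rho^2\beta_b/\sqrt8\big)-o(1)\ \ge\ 2\Phi\Big(-\sqrt{\kappa^4\rho^4\,\mathbf E\beta_b^2/8}\Big)-o(1),$$

by the convexity of $y\mapsto\Phi(-\sqrt y)$. The assumed efficiency forces $\liminf\kappa^4\rho^4\,\mathbf E\beta_b^2\ge2u^2$. Using (9) and $\kappa^b>\kappa^{-p-1}\nu$, we get

$$\liminf_{n\to\infty}\ (2\log n)\,x_{b_n(s)}\ge e(s)^2\,\kappa^{-4-d(p+1)}(1-\kappa^{-d}).\tag{10}$$

**Part III: summing over the bands.** By (9), different compact sets use different bands once $n$ is large. Within each set, the values of $\tau$ leading to a given band lie in an interval of length $(1+o(1))\,d\log\kappa/(2\log n)$. By (8), the integral of $(2\log n)x_{b_n(s)}$ with respect to $\tau$ over the compact sets is at most $d\log\kappa+o(1)$. Fatou's lemma and (10) give

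$$\int_0^1e^2d\tau\le\kappa^{4+d(p+1)}\frac{d\log\kappa}{1-\kappa^{-d}}\ .$$

The right side tends to one as $\kappa\downarrow1$. $\square$

**LEMMA 3.** *We have*
$$\mathbf E\|\Gamma_b\|_{op}^4\le n^4N_b^{-3}+2n^3N_b^{-2}+n^2N_b^{-1}.$$
*Furthermore, summing over the bands in use,*
$$\mathbf E\sup_{\|M\|_F\le1}\sum_b\frac{N_b}{n^2}\big(\operatorname{tr}(M\Gamma_b)\big)^2\le1+o(1).$$

PROOF. Modulo one, the differences $X_i-X_j$, $i<j$, are uniform and pairwise independent. Also $|r_b|\le1$, $\int r_b^2=1/N_b$, and different $r_b$ are orthogonal on the cube.

Expand $\mathbf E\operatorname{tr}\Gamma_b^4$ over closed walks of length four. A walk on four distinct indices contributes $N_b^{-3}$. There are at most $2n^3$ walks on three indices, each contributing $N_b^{-2}$. A walk on two indices contributes at most $N_b^{-1}$. This proves the first bound.

The supremum in the second is the operator norm of the Gram matrix

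$$G_{bb'}=n^{-2}\sqrt{N_bN_{b'}}\operatorname{tr}(\Gamma_b\Gamma_{b'}).$$

We have $\mathbf EG=(1-1/n)I$ and $\operatorname{Var}G_{bb'}\le2N_{b'}/n^2\le2n^{-a}$. Thus $\mathbf E\|G-\mathbf EG\|_F=O(n^{-a/2}\log n)$. $\square$

**LEMMA 4.** *Let $A$ be a nonrandom symmetric matrix with $\|A\|_F=1$, let $B$ be obtained from it as above, and let $\epsilon$ be standard normal in $\mathbb R^n$. For real $t,\Delta$ and any random variable $W$,*
$$\mathbf P\{\epsilon^TA\epsilon>t\}+\mathbf P\{\epsilon^TA\epsilon+\Delta+W\le t\}\ge2\Phi\left(-\frac{|\Delta|}{\sqrt8\,\|B\|_F}\right)-C(\mathbf EW^2)^{1/5}-o(1),$$
*where the last term depends on $n$ only.*

PROOF. A nonzero polynomial $P$ of degree at most two in a standard normal vector satisfies $\mathbf P\{|P|\le x(\mathbf EP^2)^{1/2}\}\le C\sqrt x$ (Carbery and Wright, 2001, Theorem 8). As $\epsilon^TA\epsilon$ has variance $2$,

$$\sup_t\mathbf P\{|\epsilon^TA\epsilon-t|\le x\}\le C\sqrt x.\tag{11}$$

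With Chebyshev's inequality and $x=(\mathbf EW^2)^{2/5}$, this lets us remove $W$ at the stated cost.

The variable $\epsilon^TB\epsilon$ is independent of $\epsilon^T(A-B)\epsilon$. The eigenvalues of $B$ satisfy $\sum\lambda_j^2\le1$ and $\sum|\lambda_j|^3\le1/\log n$. By Lyapunov's argument, the Lévy distance from $\epsilon^TB\epsilon$ to $\operatorname{tr}B+\sqrt2\|B\|_F\mathcal N$ tends to zero uniformly. By (11), making this substitution, with an independent $\mathcal N$, changes the distribution function of $\epsilon^TA\epsilon$ by $o(1)$, uniformly.

After the substitution, conditioning on $\epsilon^T(A-B)\epsilon$ shows that a half-open interval of length $|\Delta|$ has probability at most $1-2\Phi(-|\Delta|/(\sqrt8\|B\|_F))$. This is the claim. $\square$

## 5. Universal consistency.

The Hilbert regression estimate can fail when $X$ has no density. For the test, the sample can supply the kernel, so that neither a density nor the dimension is needed.

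Let $|Y|\le1$. Set aside $n$ further observations $X_1',\ldots,X_n'$, and define

$$\gamma_n(t)=\binom n2^{-1}\sum_{i<j}e^{-t\|X_i'-X_j'\|^2},\qquad\gamma(t)=\mathbf E\gamma_n(t),\qquad l_n=\frac{\log n}{n^2}.$$

Let $\lambda$ be the measure on $[0,\infty)$ with $\lambda[0,t]=\max(\gamma_n(t),l_n)^{-1/2}$. Put

$$K^*(x)=\int e^{-t\|x\|^2}\lambda(dt),\qquad T_n^*=\frac{\sum_{i<j}Y_iY_jK^*(X_i-X_j)}{\sqrt{\sum_{i<j}K^*(X_i-X_j)^2}}\ .$$

This statistic is again scale invariant. The motivation is that a power law $\lambda[0,t]\propto t^{d/4}$ would give $K^*\propto K$.

**THEOREM 2.** *Let $\mu$ be any fixed probability measure on $\mathbb R^d$.*

*(i) If $m=0$ $\mu$-almost everywhere, then $\mathbf P\{T_n^*>z\}\le z^{-2}$ for all $n$ and $z>0$. For every other fixed distribution, $T_n^*\to\infty$ in probability.*

*(ii) Suppose that for some $\alpha>0$, all balls of radius $r\le1$ centered in the support have measure between $cr^\alpha$ and $Cr^\alpha$. Let $m$, which may depend on $n$, satisfy $|m(x)-m(y)|\le C\|x-y\|^s$ on the support. Then $T_n^*\to\infty$ in probability whenever*
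$$\|m\|_{L_2(\mu)}\Big/\big(\sqrt{\log n}/n\big)^{2s/(4s+\alpha)}\to\infty .$$

PROOF. If $m=0$, conditioning on all the design points gives $\mathbf ET_n^{*2}\le1$.

Positive definiteness and the Cauchy–Schwarz inequality give $\mathbf Ee^{-t\|x-X\|^2}\le\sqrt{\gamma(t)}$ for every $x$. Hence

$$\operatorname{Var}\gamma_n(t)\le C\big(n^{-2}\gamma(t)+n^{-1}\gamma(t)^{3/2}\big).$$

Apply Chebyshev's inequality at the points $t_j=\inf\{t:\gamma(t)\le2^{-j}\}\in[0,\infty]$ with $2^{-j}\ge l_n/2$, using limits at infinity. The probabilities of a relative error above $1/2$ sum to $O(1/\sqrt{\log n})$. By monotonicity, with probability tending to one,

$$\gamma(t)/4\le\gamma_n(t)\le4\gamma(t)\quad\text{whenever }\gamma(t)\ge l_n .\tag{12}$$

Condition on an auxiliary sample satisfying (12). Then $\gamma(t)\le4/\lambda[0,t]^2$ for all $t$, and

$$\mathbf EK^*(X_1-X_2)^2=\iint\gamma(t+t')\,\lambda(dt)\lambda(dt')\le8\int\frac{\lambda(dt)}{\lambda[0,t]}\le8(1+\log n).$$

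The denominator of $T_n^*$ is thus $O_P(n\sqrt{\log n})$. Each term of the numerator has mean

$$a=\int F(t)\,\lambda(dt),\qquad F(t)=\iint m(x)m(y)e^{-t\|x-y\|^2}\mu(dx)\mu(dy)\ge0 .$$

We argue as in Section 2, bounding the operator norm by the Hilbert–Schmidt norm. The numerator has variance $O(n^2\log n+n^3a\sqrt{\log n})$. It therefore suffices to show that $na/\sqrt{\log n}\to\infty$.

In (i), $F$ is continuous and positive on $(0,\infty)$, because the Gaussian has a positive Fourier transform. If $\mu$ is not a point mass, $\lambda(1,2]$ converges in probability to a positive number. If it is a point mass, $a=m^2>0$.

In (ii), put $\rho=\|m\|_{L_2(\mu)}$. For $t\ge1$, $\gamma(t)$ is of order $t^{-\alpha/2}$, and the identity $2m(x)m(y)=m(x)^2+m(y)^2-(m(x)-m(y))^2$ gives

$$F(t)\ge t^{-\alpha/2}(c\rho^2-Ct^{-s}).$$

Take $t_0=C_1\rho^{-2/s}$, and let the constants $C_1,C_2$ be large. Since $t_0^{\alpha/2}=O(n^{2\alpha/(4s+\alpha)})$, (12) applies on $[t_0,C_2t_0]$ and gives $\lambda(t_0,C_2t_0]\ge ct_0^{\alpha/4}$. Thus $a\ge c\rho^{2+\alpha/(2s)}$, which is enough. $\square$

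## 6. Application in discrimination.

Let $Y=\pm1$ with equal probabilities, and let the class densities $f_+$ and $f_-$ be square integrable. Then $g=(f_+-f_-)/2$, and $m\equiv0$ means that no rule does better than a coin toss. The statistic is

$$T_n=\frac{\sum_{i<j}Y_iY_j\|X_i-X_j\|^{-d/2}}{\sqrt{\sum_{i<j}\|X_i-X_j\|^{-d}}}\ .$$

Its numerator is a form of the energy statistic (Székely and Rizzo, 2013), with $-\|x-y\|$ replaced by $\|x-y\|^{-d/2}$. By Theorem 1, this change of exponent makes the null limit standard normal. It also gives the rate $(\sqrt{\log n}/n)^{2s/(4s+d)}$ for every smoothness $s>0$ of $f_+-f_-$. The normal approximation may be slow. Under the null hypothesis, however, the labels are independent fair signs, so redrawing them gives a valid critical value for every $n$.

## 7. Extensions.

To test a parametric model, one replaces the responses by fitted residuals. The factor $\sqrt{\log n}$ in the normalization makes the estimation error negligible, so no bootstrap is needed for asymptotic validity. Below, $Y$ stands for the residual from the limiting fit. The assumption covers root-$n$ consistent fits of models with two bounded derivatives in the parameter.

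**THEOREM 3.** *Assume (A). Let $\hat Y_i=Y_i-\delta\cdot\varphi(X_i)-r_i$, where $\varphi$ is a fixed bounded vector-valued function, $\delta=O_P(n^{-1/2})$ and $\max_i|r_i|=O_P(1/n)$. The variables $\delta$ and $r_i$ may depend on all the data. Then parts (i) and (ii) of Theorem 1 hold for the statistic computed from the $\hat Y_i$.*

PROOF. The sum $\sum_{i\ne j}(1+|Y_i|)K(X_i-X_j)$ has mean $O(n^2)$. Hence the new terms in the numerator that contain an $r_i$, or two factors $\delta$, add up to $O_P(n)$. The remaining new term is

$$-\delta\cdot\sum_{i\ne j}Y_i\varphi(X_j)K(X_i-X_j).$$

Replacing $K$ by $K_n$ changes this sum by $O_P(n)$. Each coordinate of the resulting sum has mean $O(n^2\sqrt{\mathcal E(g)})$, by the Cauchy–Schwarz inequality for the form $K_n$. Its variance is $O(n^3+n^2\log n)$, by the operator bound after Lemma 1 and the estimates leading to (3). Altogether, $S_n$ changes by

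$$O_P\big(n+\sqrt{n^3\mathcal E(g)}\big)=o_P(\sigma_n(1+\theta_n)).$$

For the denominator, $|\hat Y_i\hat Y_j-Y_iY_j|\le o_P(1)(1+|Y_i|)(1+|Y_j|)$, uniformly in $i,j$. The triangle inequality and (7), applied to the responses $1+|Y_i|$, show that $\sqrt{D_n}$ changes by $o_P(\sigma_n)$. $\square$

We do not know whether the exact constants of Theorem 1 have analogues for the singular designs of Section 5.
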